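\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\biboptions{authoryear}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}{Property}[section]
\newcommand{\OPT}{\mathcal{OPT}}

\begin{document}
\begin{frontmatter}

\title{A Quasi-Polynomial Time Approximation Scheme for Scheduling Moldable Tasks with Individual Deadlines and Tabulated Execution Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A moldable task lets the scheduler choose, before the task starts, how many processors it runs on. We consider $n$ such tasks, all available at time zero and each with its own value and deadline, on $m$ identical processors that need not be allocated contiguously. The goal is to maximize the total value of the tasks finished on time. Only constant factors were known for this problem in general. For explicitly listed execution times and any fixed $\epsilon>0$, we give a $(1-\epsilon)$-approximation algorithm with a complexity $N^{(\log nm)^{\mathcal{O}(1/\epsilon)}}$, where $N$ is the input length. This is quasi-polynomial when the times are tabulated for all processor counts. The algorithm needs no assumption on speedups or values, and no resource augmentation. We also show that some bound on $m$ is necessary. When $m$ may be exponentially large, the problem is APX-hard for compactly encoded monotonic tasks, for rigid tasks, and for tasks with at most two permitted processor counts and a common deadline.
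\end{abstract}

\end{frontmatter}

\section{Introduction}

A shared parallel system often receives more work than it can finish on time, so its scheduler has to decide which tasks to accept as well as when to run them. A task is rigid if its number of processors is prescribed. It is moldable if the scheduler fixes this number once, and malleable if the number may vary during the execution. \citet{WL23} studied the selection problem for moldable tasks with one common deadline and a particular speedup model. This paper asks how well the problem can be solved when both restrictions are lifted.

\subsection{General Problem Description}

There are $m$ identical processors and $n$ independent tasks $T_1,\dots,T_n$, all available at time zero. Task $T_j$ has a value $v_j>0$, a deadline $d_j>0$, and an execution time $t_{j,p}>0$ on $p$ processors, where $t_{j,p}=\infty$ if $p$ is not permitted. All finite data are rational. As usual, we let
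\[
\gamma(j,d)=\min\{p \mid t_{j,p}\le d\},
\]
which is $\infty$ if there is no such $p$.

A schedule accepts some of the tasks. It gives each accepted task a number $p_j$ of processors and a start time $s_j\ge0$ with $s_j+t_{j,p_j}\le d_j$. The task runs without interruption in $[s_j,s_j+t_{j,p_j})$, and at most $m$ processors may be busy at any time. The processors of a task need not have consecutive indices, so they can be chosen greedily in the order of start times. The \emph{throughput} is the total value of the accepted tasks, and $\OPT$ is its maximum. A $\rho$-approximation algorithm returns a schedule of throughput at least $\rho\cdot\OPT$.

\subsection{Speedup Models, Encodings, and Motivation}

\noindent\textbf{Speedup Models.} In the \emph{general} model, the times $t_{j,p}$ are arbitrary \citep{TWY92}. It contains rigid tasks, which have one permitted $p$. A task is \emph{monotonic} if, over its permitted range $[1,k_j]$, the time $t_{j,p}$ is non-increasing and the workload $p\,t_{j,p}$ is non-decreasing in $p$. \citet{WL23} call it \emph{$(\delta_j,k_j)$-monotonic} if the workload is constant on $[1,\delta_j]$, while on $[\delta_j,k_j]$ the workload strictly increases and the time strictly decreases. The case $\delta_j=k_j$ is that of \emph{linear speedup}. We write $\delta=\min_j\delta_j$ and $k=\max_jk_j$.

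\smallskip
\noindent\textbf{Encodings.} An input is \emph{explicit} if it lists all permitted pairs $(p,t_{j,p})$ in binary. We denote its length by $N$. It is \emph{tabulated} if it has an entry for every $p\in[1,m]$, so that $N\ge m$; this is the traditional encoding for moldable tasks. In a \emph{compact} input, $t_{j,p}$ is given by a formula or an oracle, and an efficient algorithm has to be polynomial in $\log m$ \citep{JL18}.

\begin{table}[t]
\centering\small
\caption{Throughput Maximization for Non-preemptive Parallel Tasks}
\label{tab}
\begin{tabular}{|p{3.3cm}|p{2.3cm}|p{1.6cm}|p{3.9cm}|}
\hline
 & Ratio & Deadlines & Remarks\\ \hline
\citet{KC99} & $\frac15-\epsilon$; $\frac29$ & Individual & Rigid; linear speedup. Values equal workloads\\ \hline
\citet{BBFNS01} & $\frac15-\epsilon$ & Individual & General; allows release times\\ \hline
\citet{JZ07} & $\frac12-\epsilon$ & Common & Rigid\\ \hline
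\citet{WL23} & $\frac{\lceil\sqrt\delta\rceil}{\lceil\sqrt\delta\rceil+1}\cdot\frac{m-k}{m}$ & Common & $(\delta_j,k_j)$-monotonic, $\delta\ge5$\\ \hline
This paper & $1-\epsilon$ & Individual & General; quasi-polynomial time for tabulated inputs\\ \hline
\end{tabular}
\end{table}

\smallskip
\noindent\textbf{Motivation.} Table~\ref{tab} lists the most relevant guarantees. The ratio of \citet{WL23} approaches one, but only if all deadlines coincide, every task has a long range of linear speedup, and $m\gg k$. Individual deadlines are the standard setting for malleable tasks in cloud computing \citep{JMNY15,WL15}. For moldable tasks with individual deadlines and arbitrary values, the best general guarantee we know of is $\frac15-\epsilon$. We want to know whether a constant loss is inherent and, if so, which feature of the problem causes it.

\subsection{Algorithmic Results}

Logarithms are to base 2. For $0<\epsilon\le\frac12$, let
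\[
\kappa=\lceil\log(nm/\epsilon)\rceil/\epsilon .
\]

\begin{theorem}\label{thm-main}
For explicit inputs with arbitrary execution times, values and deadlines, throughput maximization has a deterministic $(1-\epsilon)$-approximation algorithm with a complexity $N^{\kappa^{\mathcal{O}(1/\epsilon)}}$.
\end{theorem}

This is a quasi-polynomial time approximation scheme (QPTAS) for tabulated inputs, and more generally whenever $\log m$ is polylogarithmic in $N$. Times and values may be exponentially large. If no task may use more than $k$ processors, then $m$ can be replaced by $\min\{m,nk\}$, so the result applies to any number of processors when $k$ is polynomially bounded. To the best of our knowledge, no approximation scheme without resource augmentation was known for individual deadlines, even for rigid tasks or linear speedup.

The second result shows that the bound on $m$ cannot be dropped.

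\begin{theorem}\label{thm-hard}
There is a constant $\epsilon_0>0$ such that, when $m$ is given in binary, it is NP-hard to approximate the throughput within $1-\epsilon_0$ in each of the following cases:
\begin{itemize}
\item[(i)] the input is compact, all values are $1$, and all tasks are $(\delta_j,k_j)$-monotonic, with $\delta$ at least any prescribed constant;
\item[(ii)] the input is explicit, all values are $1$, all deadlines are equal, and each task has at most two permitted processor counts;
\item[(iii)] the input is explicit, all values are in $\{1,2,8\}$, and all tasks are rigid.
\end{itemize}
\end{theorem}

None of these cases has a QPTAS unless every problem in NP can be solved in quasi-polynomial time. In quasi-polynomial time, therefore, the constant loss comes from an exponential range of processor counts. Individual deadlines and irregular speedups alone do not cause it. Theorem~\ref{thm-main} is a result on approximability and does not give a practical algorithm. We leave open whether its complexity can be made polynomial for tabulated inputs.

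Section~\ref{sec-related} reviews related work, and Section~\ref{sec-overview} outlines the proofs. Section~\ref{sec-structure} shows that a well-structured near-optimal schedule exists, and Section~\ref{sec-algo} shows how to find one. Section~\ref{sec-hard} proves Theorem~\ref{thm-hard}, and Section~\ref{sec-concl} concludes.

\section{Related Work}\label{sec-related}

\subsection{Makespan Minimization}

For monotonic tasks, \citet{MRT07} give a $(\frac32+\epsilon)$-approximation. \citet{JT10} give a polynomial time approximation scheme (PTAS) for general moldable tasks when $m$ is polynomially bounded. \citet{JL18} combine it with a scheme for large $m$ and obtain a PTAS for monotonic tasks in compact encoding. Theorem~\ref{thm-hard}(i) shows that this last result has no counterpart for throughput with individual deadlines, unless P${}={}$NP.

\subsection{Throughput Maximization}

The results for non-preemptive parallel tasks are in Table~\ref{tab}. For malleable tasks with linear speedup, \citet{JMNY15} and \citet{WL15} obtain ratios that approach one when the deadlines are loose and the system is large. Rigid tasks with a common deadline and contiguous processors form the two-dimensional knapsack problem. It has a QPTAS when the input numbers are quasi-polynomially bounded \citep{AW15}. For sequential tasks on one machine, \citet{KK23} give a PTAS for a constant number of release times, and \citet{AGTW26} study arbitrary time windows with unit values.

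The work closest to ours in technique is by \citet{AGHTW25}. They consider rigid tasks with time windows, on an explicitly given time horizon whose capacity may vary. In quasi-polynomial time they obtain a ratio $\frac12-\epsilon$, and $1-\epsilon$ if all windows are identical. Both results exceed the capacity by a factor $1+\mathcal{O}(\epsilon)$. They also prove that, without this augmentation, their problem is APX-hard even for identical windows.

We use two ideas from their algorithm. The first is to round the tasks that run at a common time (our Lemma~\ref{lem-round}), which goes back to \citet{BCES06}. The second is to let one subproblem schedule anonymous placeholders that another subproblem fills with real tasks. We also use linear grouping \citep{FL81}, the shifting technique \citep{HM85}, and the idea of cutting time into blocks according to the content of an optimal schedule \citep{COR06,AGTW26}. The main new step is the retiming of Section~\ref{sec-retime}, which replaces the extra capacity.

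\section{Overview of the Approaches}\label{sec-overview}

We split time recursively. The difficulty is that a task may run anywhere before its deadline, so several subproblems could accept it. We therefore let only the subproblem containing its deadline decide on it. If the task runs in an earlier part of the time line, we call it \emph{exported} from that part, and the earlier part merely reserves a rectangle for it. The two sides can agree on the reservations in quasi-polynomial time if the rectangles have polylogarithmically many shapes.

Linear grouping makes one dimension of the rectangles take few values, once the other dimension does. Rounding up the processor counts would need extra processors. We round up the execution times instead, and pay with idle time obtained by removing cheap tasks. Deadlines make this delicate: tasks can safely move only earlier, so idle time is of use only \emph{after} the place where it was created. Moreover, pieces of the schedule with equal value can have exponentially increasing durations.

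The solution is to clear two pieces in each part: the longest piece, and the first piece that is not much shorter than the longest. Everything before the latter is so short that its exported tasks can be moved, with their arrangement unchanged, into the time freed by the longest piece. All exported tasks then come after a long idle period, which pays for stretching them. The same idle time lets us restrict all cut points to a set of quasi-polynomial size.

The number of processors matters only when we round the tasks that run at a common time, where there are $\log m$ scales of processor counts. The reductions in Section~\ref{sec-hard} use linearly many such scales.

\section{The Structure of a Near-Optimal Schedule}\label{sec-structure}

In this section and the next, the input is explicit, $1/\epsilon\ge8$ is an integer, and $d_1\le\dots\le d_n$. After scaling, which increases $N$ only polynomially, all execution times and deadlines are integers. We set
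\begin{equation}\label{eq-param}
R=120\kappa^3,\qquad A=2\kappa^2R^{1/\epsilon},\qquad \beta=\frac1{8A^2},
\end{equation}
and note that
\begin{equation}\label{eq-logs}
1+\log(n/\epsilon)\le2\epsilon\kappa,\qquad 1+\log m\le2\epsilon\kappa .
\end{equation}
We start from an optimal schedule and simplify it, removing some tasks on the way. These steps belong to the analysis; the algorithm does not carry them out.

\subsection{Task Classification}\label{sec-class}

Assume $\OPT>0$. In the optimal schedule, let $T_j$ start at $s_j$ and use $p_j$ processors for time $t_j=t_{j,p_j}$. We call $p_j$ its \emph{width}. Give each accepted task the \emph{weight} $w_j=\lfloor nv_j/(\epsilon\,\OPT)\rfloor$, and keep only the tasks of positive weight. Their total weight $M$ satisfies $(1-\epsilon)n/\epsilon\le M\le n/\epsilon$. Hence every subset $\mathcal S$ of them satisfies
\begin{equation}\label{eq-value}
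\sum_{T_j\in\mathcal S}v_j\ \ge\ (1-\epsilon)\,\OPT\cdot\frac1M\sum_{T_j\in\mathcal S}w_j .
\end{equation}

\noindent\textbf{Ticks and Spans.} We measure the time line by weight. The integers $0,\dots,M-1$ are called \emph{ticks}. In the order of start times, each task receives the next $w_j$ ticks. Let $\phi(x)$ be the start time of the task that received $x$, and let $\phi(M)$ be the latest completion time. The map $\phi$ is non-decreasing and stays fixed when tasks are removed.

The \emph{span} of $T_j$ is $[a_j,b_j)$, where $a_j$ is its first tick and $b_j=\min\{x\mid\phi(x)\ge s_j+t_j\}$. Its \emph{size} is $b_j-a_j$. If $x$ is in the span, then $T_j$ is running at time $\phi(x)$. This gives the following property, which we will maintain.

\begin{property}\label{prop-span}
(i) The span of $T_j$ contains the $w_j$ ticks of $T_j$, and $\phi(a_j)+t_j\le\min\{\phi(b_j),d_j\}$. (ii) The tasks whose spans contain a given tick have total width at most $m$.
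\end{property}

By (i), the tasks whose spans lie in an interval of size $\ell$ have total weight at most $\ell$. Also, (i) remains true when a span is enlarged.

A \emph{bundle} is a set of tasks whose spans contain a common tick and that agree in $\lfloor\log w_j\rfloor$ and in $\lfloor\log p_j\rfloor$.

\begin{lemma}\label{lem-round}
In a bundle, we can remove at most a fraction $16\epsilon$ of the weight and enlarge the other spans within the union of the old spans, so that at most $2/\epsilon$ distinct endpoints remain and the total width increases at no tick.
\end{lemma}
\begin{proof}
This is linear grouping of the endpoints; see \ref{app-round}.
\end{proof}

\noindent\textbf{Levels and Boxes.} For some $\rho\in\{0,\dots,1/\epsilon-1\}$, the tasks with $\lfloor\log_R(b_j-a_j)\rfloor\equiv\rho\pmod{1/\epsilon}$ have weight at most $\epsilon M$. Remove them. Let $\lambda_1=1$ and $\lambda_i=R^{\rho+1+(i-2)/\epsilon}$ for $i\ge2$. Each ratio $\lambda_{i+1}/\lambda_i$ is an integer in $[R,R^{1/\epsilon}]$. Every remaining task has a \emph{level} $i$ such that its size is in $[\lambda_i,\lambda_{i+1}/R)$. Let $h$ be the largest index with $\lambda_h\le M$. All levels are at most $h$, and $h\le1+\log M\le2\epsilon\kappa$.

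Let $Z_h=\{0,M\}$. For $i=h,h-1,\dots,1$, do the following.
\begin{enumerate}
\item[(a)] Remove every task of level $i$ with $a_j<z<b_j$ for some $z\in Z_i$.
\item[(b)] Each span of level $i$ contains a tick that is a multiple of $\lambda_i$. Partition the remaining tasks of level $i$ into bundles by the first such tick, $\lfloor\log w_j\rfloor$ and $\lfloor\log p_j\rfloor$. Apply Lemma~\ref{lem-round} to each bundle. The tasks keep their levels.
\item[(c)] Let $Z_{i-1}$ consist of $Z_i$, the ticks that are multiples of $\lambda_i$, and the endpoints of the spans of level $i$.
\end{enumerate}
Property~\ref{prop-span} is preserved. A \emph{box} of level $i$ is an interval $[x,y)$ between consecutive points of $Z_i$. Its size is at most $\lambda_{i+1}$. Its \emph{children} are the boxes of level $i-1$ inside it. The boxes form an ordered tree, with the root $[0,M)$ at level $h$ and the leaves at level $0$. Boxes of different levels are different nodes even if they coincide as intervals.

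\begin{lemma}\label{lem-box}
(i) The span of a remaining task of level $i$ has size at most $2\lambda_{i+1}/R$. It is a union of consecutive children of one box of level $i$, called the \emph{home} of the task. (ii) Every box has at most $A$ children. (iii) For $i<h$, there are at most $5\kappa^2M/\lambda_{i+1}$ boxes of level $i$.
\end{lemma}
\begin{proof}
After (a), all spans of a bundle lie in the box of level $i$ that contains their common tick. They have sizes below $\lambda_{i+1}/R$, and (b) stays within their union. Together with (c), this gives (i).

By (\ref{eq-logs}), each multiple of $\lambda_i$ has at most $(2\epsilon\kappa)^2$ bundles. These create at most $8\epsilon\kappa^2\le\kappa^2$ endpoints. A box of level $i$ contains at most $R^{1/\epsilon}$ multiples of $\lambda_i$, so it has at most $1+(\kappa^2+1)R^{1/\epsilon}\le A$ children.

For $l\le h$, at most $2M/\lambda_l$ ticks are multiples of $\lambda_l$. Thus the number of points of $Z_i$ below $M$ is at most $\sum_{l=i+1}^h(\kappa^2+1)\,2M/\lambda_l\le5\kappa^2M/\lambda_{i+1}$.
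\end{proof}

A task \emph{lies in} a box $Q$ if its home is $Q$ or a descendant of $Q$. The \emph{duration} of $Q=[x,y)$ is $|Q|=\phi(y)-\phi(x)$.

\smallskip
\noindent\textbf{Clearing Two Children.} Consider each box $Q$ of level $i\in[1,h-1]$, with children $Q_1,\dots,Q_r$ from left to right. Let $Q_g$ be a child of maximum duration, and let $Q_f$ be the first child with $|Q_f|\ge|Q_g|/(4A)$. Then $f\le g$, possibly with equality, and
\begin{equation}\label{eq-fg}
|Q_g|\ge\frac{|Q|}{A},\qquad |Q_f|\ge2\beta|Q|,\qquad \sum_{l<f}|Q_l|\le\frac{|Q_g|}4 .
\end{equation}
Remove every task that lies in $Q$ and whose span meets $Q_f$ or $Q_g$.

\begin{proposition}\label{prop-loss}
The tasks removed so far have total weight at most $18\epsilon M$.
\end{proposition}
\begin{proof}
The choice of $\rho$ costs at most $\epsilon M$. Step (b) costs at most $16\epsilon M$, because the bundles are disjoint. Step (a) removes nothing at level $h$.

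Fix $i\in[1,h-1]$. The spans removed in (a) because of one point $z$ lie in an interval of size $2\lambda_{i+1}/R$, and there are fewer points $z\in Z_i\setminus\{0,M\}$ than boxes of level $i$. A cleared child of a box of level $i$ has size at most $\lambda_i\le\lambda_{i+1}/R$. By Lemma~\ref{lem-box}(i), the spans removed for this child lie in an interval of size $5\lambda_{i+1}/R$. So these two kinds of removal cost at most $12\lambda_{i+1}/R$ per box. By Lemma~\ref{lem-box}(iii), their total over all levels is at most $h\cdot60\kappa^2M/R\le\epsilon M$.
\end{proof}

\noindent\textbf{Local and Exported Tasks.} For every task of the input, let $e_j$ be the largest tick $x$ with $\phi(x)<d_j$, or $0$ if there is none. Then $e_1\le\dots\le e_n$. A remaining task is \emph{exported from} $Q$ if it lies in $Q$ and $e_j\notin Q$. Property~\ref{prop-span}(i) gives $e_j\ge a_j$, so in this case $e_j$ is to the right of $Q$. Therefore
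\begin{equation}\label{eq-export}
T_j\text{ is exported from }[x,y)\quad\Longrightarrow\quad\phi(y)<d_j .
\end{equation}
A remaining task is \emph{local} if its home contains $e_j$; it is then exported from no box. For any other remaining task, let $Q(j)$ be the highest box from which it is exported. This box is not the root, and its parent contains $e_j$.

\subsection{Retiming}\label{sec-retime}

We now return from ticks to time.

\begin{definition}
A \emph{frame} is an ordered rooted tree with a non-negative length at each leaf, together with a start time and a set of slots. Placing the leaves side by side from the start time gives each node a \emph{window}, whose length is the sum of the lengths of its leaves. A \emph{slot} belongs to an inner node, has a width, and covers consecutive children of that node. Its window is the union of their windows. The \emph{load} of a leaf is the total width of the slots that cover it or one of its ancestors.
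\end{definition}

The tree of boxes becomes a frame if we start at $\phi(0)$ and give each leaf its duration. Each remaining task gets a slot of width $p_j$ that belongs to its home and covers the children in its span. By Property~\ref{prop-span}, this slot has length at least $t_j$, and all loads are at most $m$. The next proposition lengthens the slots of the exported tasks without delaying any box.

\begin{proposition}\label{prop-retime}
By adding nodes, changing the lengths of leaves and moving slots, we can obtain a frame of height at most $\kappa$, with at most $2A$ children per node and all loads at most $m$, such that:
\begin{itemize}
\item[(i)] the window of every box $[x,y)$ starts by time $\phi(x)$ and ends by time $\phi(y)$;
\item[(ii)] the slot of a local task $T_j$ covers the same boxes as before and has length at least $t_j$;
\item[(iii)] the slot of any other task $T_j$ belongs to $Q(j)$ or a descendant, and has length at least $(1+\beta)t_j+\beta|Q(j)|/(2A)^\kappa$;
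\item[(iv)] the last child of every inner node other than the root is a leaf that no slot covers and that has at least a fraction $\beta$ of the length of the node.
\end{itemize}
\end{proposition}
\begin{proof}
We process the boxes of levels $1,\dots,h-1$ in order of increasing level. Processing a box changes only its subtree and keeps its length. So when $Q$ is processed, it and its children $Q_1,\dots,Q_r$ still have their initial windows. Slots only move within boxes in which their tasks lie. Hence the subtrees of $Q_f$ and $Q_g$ contain no slot, and no slot of $Q$ covers either of them. We perform four steps.
\begin{enumerate}
\item \emph{Shrink.} Set the lengths of all leaves in the subtrees of $Q_f$ and $Q_g$ to zero.
\item \emph{Copy.} Append copies of the subtrees $Q_1,\dots,Q_{f-1}$, without slots, as new children of $Q$. Every slot in the subtree of $Q$ is entirely on one side of $Q_f$. If it is on the left and its task is exported from $Q$, move it to the corresponding place in the copy.
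\item \emph{Stretch.} Let $S$ be the set of children to the right of $Q_f$, including the copies. Multiply the lengths of the leaves in their subtrees by $1+\beta$. Then give an extra amount $\beta|Q|/(2A)$ to each member of $S$. An inner node passes on what it receives in equal parts to its children, and a leaf adds it to its length.
\item \emph{Pad.} Append a leaf whose length brings the length of $Q$ back to $|Q|$.
\end{enumerate}

\emph{The last step is possible.} Before Step 3, the set $S$ has total length at most $|Q|$ and fewer than $2A$ members. Step 3 therefore adds at most $2\beta|Q|$. By (\ref{eq-fg}), Steps 1 and 2 together reduce the length of $Q$ by at least $\frac34|Q_g|\ge3|Q|/(4A)\ge3\beta|Q|$. So the new leaf has length at least $\beta|Q|$.

\emph{The size and the loads.} The box $Q$ now has $r+f\le2A$ children, and the height is still $h\le\kappa$. The load of an old leaf does not grow. The load of a copied leaf is at most the former load of its original. The padding leaf carries only slots of ancestors of $Q$, and every old leaf of $Q$ carried those as well.

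\emph{Item (i).} Windows to the left of $Q_f$ do not change, and windows inside $Q_f$ collapse to its start. Any other old window boundary in $Q$ is advanced by at least $|Q_f|\ge2\beta|Q|$ in Step 1 and delayed by at most $2\beta|Q|$ in Step 3. So no box is ever delayed.

\emph{Items (ii) and (iii).} No slot gets shorter, because the slots in the subtree of $Q$ avoid $Q_f$ and $Q_g$, and the length of $Q$ is restored. The slot of a local task is never moved, which gives (ii). After Step 2, the slot of every task exported from $Q$ is to the right of $Q_f$. Step 3 multiplies its length by $1+\beta$ and adds at least $\beta|Q|/(2A)^\kappa$ to each of its leaves. If $Q=Q(j)$, then $T_j$ is exported from no higher box, so its slot is not moved again. This gives (iii).

\emph{Item (iv).} It holds for $Q$ by Step 4. For the lower nodes, shrinking and copying preserve it. Suppose that a node of length $\ell$ is stretched and receives the extra amount $x$. Its last leaf then has length at least $(1+\beta)\beta\ell+x/(2A)\ge\beta\big((1+\beta)\ell+x\big)$, as required.
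\end{proof}

\subsection{Plans}\label{sec-plan}

A \emph{shape} is a pair $(p,t)$, where $p\in[1,m]$ is an integer and $t$ is an execution time listed in the input. Let $\Phi$ be the set of numbers $c\,2^e$ with integers $e\ge0$ and $0\le c\le2/\beta$. Let $X$ be the set of numbers in $[0,d_n]$ that are sums of at most $2A\kappa$ terms, each a listed execution time or a member of $\Phi$. Only $\mathcal{O}(A^2N)$ different terms can occur. So $X$ has $N^{A^{\mathcal{O}(1)}}$ elements and can be listed in that time.

\begin{definition}\label{def-plan}
A \emph{plan} consists of the following.
\begin{enumerate}
\item A frame that starts at time $0$ and has height at most $\kappa$, at most $2A$ children per node, all loads at most $m$, and all window boundaries in $X$.
\item For each node $u$, a possibly empty interval $I(u)$ of task indices. The root has $[1,n]$, and the intervals of the children of $u$ partition $I(u)$.
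\item For each node other than the root, a set of at most $A^5$ shapes.
\item An assignment of some tasks to distinct slots, in which each of these tasks $T_j$ is assigned in one of two ways:
\begin{itemize}
\item[(L)] The slot belongs to a node $u$ with $j\in I(u)$. If its window is $[x,y)$, its width is at least $\gamma(j,\min\{y,d_j\}-x)$.
\item[(E)] A node $u$ and a shape $(p,t)$ of $u$ are chosen such that $j$ is in the interval of the parent of $u$, the window of $u$ ends by time $d_j$, and $\gamma(j,t)\le p$. The slot belongs to $u$ or a descendant, and has width at least $p$ and length at least $t$.
\end{itemize}
\end{enumerate}
The value of the plan is the total value of the assigned tasks.
\end{definition}

\begin{proposition}\label{prop-plan}
There is a plan of value at least $(1-23\epsilon)\,\OPT$.
\end{proposition}
\begin{proof}
Take the frame of Proposition~\ref{prop-retime}. Let $I(Q)=\{j\mid e_j\in Q\}$ for a box $Q$, and $I(u)=\emptyset$ for an added node $u$. Since $e_j$ is non-decreasing in $j$, these sets are intervals as required.

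\emph{Shapes.} Fix a box $Q$ and consider the tasks with $Q(j)=Q$, if there are any. They have $0<t_j\le|Q|$ by Property~\ref{prop-span}(i). Let $\theta=\beta|Q|/(2A)^\kappa$. Partition these tasks into classes by $\lfloor\log w_j\rfloor$ and by the least integer $l\ge0$ with $t_j\le\theta(1+\beta)^l$. Since $\log(1+\beta)\ge\beta$, the number of values of $l$ is at most
\[
2+\frac1\beta\log\frac{(2A)^\kappa}{\beta}\ \le\ 2+8A^2(\kappa+3)\log(2A)\ \le\ 9A^4 .
\]

Consider a class with $\nu$ tasks, and let $t^*$ be the largest $t_j$ in it. By Proposition~\ref{prop-retime}(iii), every slot of the class has length at least $\theta(1+\beta)^l\ge t^*$. If $\nu\le1/\epsilon$, each task keeps its slot and gets the shape $(p_j,t^*)$.

Otherwise let $q=\lceil\epsilon\nu\rceil\le2\epsilon\nu$. Sort the class by non-increasing width and cut it into groups of $q$ tasks, the last possibly smaller. There are at most $1/\epsilon$ groups. Remove the first group. The task in position $i>q$ takes the slot of the task in position $i-q$. It gets the shape $(p^*,t^*)$, where $p^*$ is the largest width in its own group. Its new slot comes from the previous group, so it has width at least $p^*$. Delete the unused slots.

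The weights in a class differ by at most a factor 2, so the class loses at most a fraction $4\epsilon$ of its weight. Each task is in at most one class over all boxes. The number of shapes of $Q$ is at most $9A^4\cdot2\epsilon\kappa/\epsilon\le A^5$.

\emph{Window boundaries.} The \emph{required length} of a slot is $t_j$ if its task $T_j$ is local, and the time in the shape of its task otherwise. Let $\ell(u)$ be the present length of node $u$. From the leaves upwards, we define integers $\ell'(u)\le\ell(u)$ for the nodes other than the root. For a leaf, $\ell'(u)=0$.

For an inner node $u$ with children $u_1,\dots,u_r$, let $y_0=0$. For $i\ge1$, let $y_i$ be the maximum of $y_{i-1}+\ell'(u_i)$ and of all numbers $y_{a-1}+t$, where a slot of required length $t$ covers exactly $u_a,\dots,u_i$. By induction on $i$, we have $y_i\le\ell(u_1)+\dots+\ell(u_i)$.

If $u$ is not the root, Proposition~\ref{prop-retime}(iv) gives $y_r=y_{r-1}\le(1-\beta)\ell(u)$. Let $\ell'(u)$ be the least member of $\Phi$ that is at least $y_r$. If $y_r\le2/\beta$, then $\ell'(u)=y_r$. Otherwise choose $e$ with $1/\beta\le y_r/2^e<2/\beta$; rounding $y_r$ up to a multiple of $2^e$ gives a member of $\Phi$. In both cases $\ell'(u)\le(1+\beta)y_r\le\ell(u)$.

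We now assign new windows from the root downwards. The root gets $[0,y_r)$, with its own $y_r$. If a node starts at $x$, its child $u_i$ starts at $x+y_{i-1}$. Each child ends where the next one starts, and the last ends with its parent. By induction, every child $u_i$ gets length at least $y_i-y_{i-1}\ge\ell'(u_i)$. So the windows are well defined, and every slot has at least its required length. By the same induction, no window starts or ends later than before. Each $y_i$ is a sum of at most $2A$ listed times and members of $\Phi$. Each boundary is a sum of at most $\kappa$ such numbers and is at most $\phi(M)\le d_n$. Hence it lies in $X$.

\emph{The assignment.} A local task has $j\in I(u)$ for its home $u$. By Proposition~\ref{prop-retime}(i) and (ii), its slot starts at a time $x\le\phi(a_j)$, so $x+t_j\le d_j$. The slot has width $p_j$ and length at least $t_j$. Thus (L) holds. Any other task satisfies (E) with $u=Q(j)$, by (\ref{eq-export}), Proposition~\ref{prop-retime}(i) and the choice of its shape.

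By Proposition~\ref{prop-loss}, the assigned tasks have weight at least $(1-22\epsilon)M$. Inequality (\ref{eq-value}) completes the proof.
\end{proof}

\section{The Algorithm $Solve$}\label{sec-algo}

\subsection{Algorithm Description}

A subproblem has a depth, a time window, a capacity $c$, an interval $I$ of task indices, and lists of orders and offers. Each order and each offer has a non-negative integer \emph{amount}.
\begin{itemize}
\item An \emph{order} $(p,t)$ obliges the subproblem to reserve that many rectangles of $p$ processors and length at least $t$ within its window.
\item An \emph{offer} $(x,y)$ provides that many processors, already reserved during $[x,y)$. Its \emph{cost} for $T_j$ is $\gamma(j,\min\{y,d_j\}-x)$.
\item An \emph{offer} $(p,t,y)$ provides that many rectangles of shape $(p,t)$, reserved somewhere before time $y$. Its cost for $T_j$ is $1$ if $\gamma(j,t)\le p$ and $y\le d_j$, and $\infty$ otherwise.
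\end{itemize}

Algorithm~\ref{alg} either stops and assigns the tasks of $I$ to the offers, or cuts the window into pieces. A \emph{range} is a non-empty sequence of consecutive pieces. For every $y\in X$, we call $Solve$ with depth $0$, window $[0,y)$, capacity $m$, interval $[1,n]$, and no orders or offers. We keep the best result.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{$Solve$}\label{alg}
$V\gets-\infty$\;
\If{all orders have amount $0$}{
$V\gets$ the largest total value of tasks of $I$ that can be assigned to offers, one offer per task, so that the total cost on each offer is at most its amount\label{ln-leaf}\;}
\If{the depth is less than $\kappa$}{
\ForEach{way of making the choices in lines \ref{ln-cut}--\ref{ln-offer}}{
Cut the window at points of $X$ into $r\le2A$ possibly empty pieces, and partition $I$ into possibly empty intervals $I_1,\dots,I_r$\label{ln-cut}\;
For each range, with window $[x,y)$, reserve $z\in[0,m]$ processors on it and create an offer $(x,y)$ of amount $z$\label{ln-range}\;
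Split each inherited order $(p,t)$ completely among the pieces and the ranges of length at least $t$; each unit given to a range reserves $p$ processors on it\label{ln-order}\;
For each piece, ending at time $y$, choose at most $A^5$ shapes $(p,t)$ with amounts in $[0,n]$; each creates an order $(p,t)$ for this piece and an offer $(p,t,y)$, both of that amount\label{ln-shape}\;
Split the amount of each offer, inherited or new, among the pieces\label{ln-offer}\;
For each $i$, let $c_i$ be $c$ minus the number of processors reserved in lines \ref{ln-range} and \ref{ln-order} on the ranges that contain piece $i$\;
\If{all $c_i\ge0$}{
Call $Solve$ at the next depth for each piece $i$, with $c_i$, $I_i$, and its orders and offers\;
$V\gets\max\{V,\text{ the sum of the }r\text{ results}\}$\;}
}}
\Return $V$ and the choices that attain it\;
\end{algorithm}

\subsection{Algorithm Analysis}

\begin{lemma}\label{lem-sound}
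If an initial call returns $V$, its choices yield a feasible schedule of throughput $V$.
\end{lemma}
\begin{proof}
Consider the tree of calls that attains $V$. At a time in the window of a leaf call, the number of reserved processors is $m$ minus the capacity of that call. So it is at most $m$.

A leaf call has no outstanding order. Hence every unit of an order created in line~\ref{ln-shape} is eventually placed on a range. This gives it its own rectangle of width $p$ and length at least $t$, which ends by the time $y$ of the matching offer.

The intervals of the leaf calls are disjoint, so each task is assigned at most once. By line~\ref{ln-offer}, the total cost on an offer, over all leaf calls, is at most its original amount. Start each task assigned to an offer $(x,y)$ at time $x$ on $\gamma(j,\min\{y,d_j\}-x)$ of its processors. Give each task assigned to an offer $(p,t,y)$ a separate rectangle of the matching order, and run it there on $\gamma(j,t)$ processors. All tasks stay within the reservations and meet their deadlines.
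\end{proof}

\begin{lemma}\label{lem-complete}
For every plan, some initial call returns at least the value of the plan.
\end{lemma}
\begin{proof}
Let the calls follow the nodes of the plan, with their windows and intervals. In line~\ref{ln-range}, let $z$ be the total width of the slots on this range that are used in way (L). In line~\ref{ln-shape}, take the shapes of the child. The amount of a shape is the number of tasks assigned in way (E) through this child and this shape. In line~\ref{ln-order}, pass the unit of each such task down to the node of its slot, and place it on the range of that slot. No order then reaches a leaf with a positive amount. The reservations are no wider than the slots, so all capacities are non-negative.

Each assigned task $T_j$ now corresponds to an offer created at a node whose interval contains $j$. The tasks corresponding to an offer have total cost at most its amount. In line~\ref{ln-offer}, give piece $i$ at least the total cost of those with an index in $I_i$. Then line~\ref{ln-leaf} can accept, at every leaf, all assigned tasks of its interval.
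\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
By Proposition~\ref{prop-plan} and Lemmas~\ref{lem-sound} and~\ref{lem-complete}, we obtain a feasible schedule of throughput at least $(1-23\epsilon)\OPT$.

A call creates $A^{\mathcal{O}(1)}$ orders and offers, and the depth is at most $\kappa\le A$. So every call has $A^{\mathcal{O}(1)}$ of them, with amounts at most $\max\{n,m\}\le2^\kappa$. Line~\ref{ln-leaf} is solved exactly by a dynamic program that takes the tasks one at a time. Its state is the vector of the amounts used, which has $2^{A^{\mathcal{O}(1)}}$ possible values.

One iteration of the loop is described by $A^{\mathcal{O}(1)}$ numbers, each with $N^{A^{\mathcal{O}(1)}}$ possible values. Raising the number of recursive calls to the power $\kappa$, we get the total complexity $N^{A^{\mathcal{O}(1)}}$. By (\ref{eq-param}), $A=\kappa^{\mathcal{O}(1/\epsilon)}$. Running the algorithm with $1/\lceil23/\epsilon\rceil$ in place of $\epsilon$ proves the theorem.
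\end{proof}

\section{Hardness for Exponentially Many Processors}\label{sec-hard}

We use the following consequence of the APX-completeness result of \citet{AK00}: for some constant $\eta>0$, it is NP-hard to approximate the maximum independent set of a cubic graph within $1-\eta$. Let $G$ be a cubic graph with vertices $1,\dots,\nu$ and independence number $\alpha$. It has $3\nu/2$ edges, and $\alpha\ge\nu/4$. Theorem~\ref{thm-hard} follows from the two propositions below, with $\epsilon_0=\eta/28$.

\subsection{Moldable Tasks}

The construction uses two interlocking exponential staircases, like the L-shaped instances of \citet{GGIHKW21}. Moldability lets one task choose between two arbitrary steps.

\begin{proposition}\label{prop-hard1}
In case (i) or (ii) of Theorem~\ref{thm-hard}, a $(1-\epsilon)$-approximation yields, with polynomial overhead, an independent set of size at least $(1-7\epsilon)\alpha$.
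\end{proposition}
\begin{proof}
Let the integer $\delta_0\ge1$ be the prescribed lower bound on $\delta$. Set
\[
q_i=\delta_04^i,\qquad m=q_{\nu+1},\qquad D_i=(4m)^{i+1},\qquad D=D_{\nu+1}.
\]
All these numbers have polynomially many bits. For case (i), we create the following tasks of value 1.
\begin{itemize}
\item For each vertex $i$, the task $V_i$ has deadline $D_i$ and linear speedup up to its parallelism bound $P_i=m-q_i+1$. On $P_i$ processors it takes time $D_i-D_{i-1}$.
\item For each edge $\{a,b\}$ with $a<b$, the task $E_{ab}$ has deadline $D$, linear speedup up to $q_a$, and parallelism bound $q_b$. It takes time $D-D_{a-1}-(p-q_a)$ on $p\in[q_a,q_b-1]$ processors, and time $D-D_{b-1}$ on $q_b$ processors.
\end{itemize}
On $[q_a,q_b]$, each further processor reduces the time of $E_{ab}$ by an amount in $[1,D_{b-1}]$. So it increases the workload by at least $D-D_{b-1}-mD_{b-1}>0$. Hence all tasks are $(\delta_j,k_j)$-monotonic with $\delta_j\ge\delta_0$.

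Let $U$ be an independent set. Run $V_i$ on $P_i$ processors in $[D_{i-1},D_i)$ for each $i\in U$. For each edge, choose an endpoint $i\notin U$ and run its task on $q_i$ processors in $[D_{i-1},D)$. While $V_i$ is running, the edge tasks use at most $3\sum_{l=1}^{i-1}q_l\le q_i-1$ processors. At any other time they use at most $3\sum_{l=1}^{\nu}q_l<m$. So $\OPT\ge3\nu/2+\alpha$.

Conversely, consider any feasible schedule. Since $D_i>P_iD_{i-1}$, we have $P_i(D_i-D_{i-1})>(P_i-1)D_i$. So an accepted $V_i$ uses $P_i$ processors, and it runs for more than $2D_{i-1}$. In the same way, $D>q_aD_{a-1}$ shows that an accepted $E_{ab}$ uses at least $q_a$ processors. Thus, for some $i\in\{a,b\}$, it uses at least $q_i$ processors for time at least $D-2D_{i-1}$. If $V_i$ were also accepted, the two tasks would overlap in $[0,D)$ and use more than $m$ processors. Hence $V_a$, $V_b$ and $E_{ab}$ are never all accepted.

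Suppose that the throughput is $3\nu/2+s$. Take the accepted vertices and delete one endpoint of each edge between them. The task of every such edge was rejected, so at least $s$ vertices remain, and they are independent. Since $3\nu/2+\alpha\le7\alpha$, a $(1-\epsilon)$-approximation has $s\ge(1-7\epsilon)\alpha$.

For case (ii), permit only $P_i$ for $V_i$ and only $q_a$ and $q_b$ for $E_{ab}$, and give all tasks the deadline $D$. The schedule above remains feasible, and the overlap argument still applies.
\end{proof}

\subsection{Rigid Tasks}

For rigid tasks, a staircase forces wide tasks to run at prescribed times, and these cut the horizon into bins. Inside the bins, we encode a zero-sum condition in two opposing dimensions. This encoding follows \citet{W97}; \citet{AGHTW25} also adapt his construction, and obtain their bins from a varying capacity.

\begin{proposition}\label{prop-hard2}
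In case (iii) of Theorem~\ref{thm-hard}, a $(1-\epsilon)$-approximation yields, with polynomial overhead, an independent set of size at least $(1-28\epsilon)\alpha$.
\end{proposition}
\begin{proof}
See \ref{app-rigid}.
\end{proof}

\section{Conclusions}\label{sec-concl}

For moldable tasks that are available at time zero and have tabulated execution times, throughput maximization on non-contiguous processors has a QPTAS, whatever the speedups, values and deadlines. With exponentially many processors the problem is APX-hard, already for $(\delta_j,k_j)$-monotonic tasks and for rigid tasks.

The main open question is whether individual deadlines admit a PTAS for tabulated inputs. Such a scheme would also solve unsplittable flow on a path with a uniform capacity $m$ given in unary. Indeed, represent a request of demand $p$ between vertices $i<i'$ by a rigid task of width $p$, time $4^{i'}-4^i$ and deadline $4^{i'}$. It can run in $[4^i,4^{i'})$, and every on-time execution contains the times $4^l/2$ for $i<l\le i'$. So the two problems have the same feasible sets. For unsplittable flow, the step from a QPTAS \citep{BCES06} to a PTAS \citep{GMW22} needed substantial new ideas, which may be a starting point here.

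\begin{thebibliography}{99}\small

\bibitem[Adamaszek and Wiese(2015)]{AW15} Adamaszek, A., Wiese, A., 2015. A quasi-PTAS for the two-dimensional geometric knapsack problem. In: SODA.

\bibitem[Alimonti and Kann(2000)]{AK00} Alimonti, P., Kann, V., 2000. Some APX-completeness results for cubic graphs. Theoretical Computer Science 237.

\bibitem[Armbruster et~al.(2025)]{AGHTW25} Armbruster, A., Grandoni, F., Husi\'c, E., Tinguely, A., Wiese, A., 2025. On the approximability of unsplittable flow on a path with time windows. arXiv:2503.17802.

\bibitem[Armbruster et~al.(2026)]{AGTW26} Armbruster, A., Grandoni, F., Tinguely, A., Wiese, A., 2026. Improved approximation algorithms for non-preemptive throughput maximization. arXiv:2603.29451.

\bibitem[Bansal et~al.(2006)]{BCES06} Bansal, N., Chakrabarti, A., Epstein, A., Schieber, B., 2006. A quasi-PTAS for unsplittable flow on line graphs. In: STOC.

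\bibitem[Bar-Noy et~al.(2001)]{BBFNS01} Bar-Noy, A., Bar-Yehuda, R., Freund, A., Naor, J., Schieber, B., 2001. A unified approach to approximating resource allocation and scheduling. Journal of the ACM 48.

\bibitem[Chuzhoy et~al.(2006)]{COR06} Chuzhoy, J., Ostrovsky, R., Rabani, Y., 2006. Approximation algorithms for the job interval selection problem and related scheduling problems. Mathematics of Operations Research 31.

\bibitem[Fernandez de la Vega and Lueker(1981)]{FL81} Fernandez de la Vega, W., Lueker, G.S., 1981. Bin packing can be solved within $1+\epsilon$ in linear time. Combinatorica 1.

\bibitem[G\'alvez et~al.(2021)]{GGIHKW21} G\'alvez, W., Grandoni, F., Ingala, S., Heydrich, S., Khan, A., Wiese, A., 2021. Approximating geometric knapsack via L-packings. ACM Transactions on Algorithms 17.

\bibitem[Grandoni et~al.(2022)]{GMW22} Grandoni, F., M\"omke, T., Wiese, A., 2022. A PTAS for unsplittable flow on a path. In: STOC.

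\bibitem[Hochbaum and Maass(1985)]{HM85} Hochbaum, D.S., Maass, W., 1985. Approximation schemes for covering and packing problems in image processing and VLSI. Journal of the ACM 32.

\bibitem[Jain et~al.(2015)]{JMNY15} Jain, N., Menache, I., Naor, J., Yaniv, J., 2015. Near-optimal scheduling mechanisms for deadline-sensitive jobs in large computing clusters. ACM Transactions on Parallel Computing 2.

\bibitem[Jansen and Land(2018)]{JL18} Jansen, K., Land, F., 2018. Scheduling monotone moldable jobs in linear time. In: IPDPS. arXiv:1711.00103.

\bibitem[Jansen and Th\"ole(2010)]{JT10} Jansen, K., Th\"ole, R., 2010. Approximation algorithms for scheduling parallel jobs. SIAM Journal on Computing 39.

\bibitem[Jansen and Zhang(2007)]{JZ07} Jansen, K., Zhang, G., 2007. Maximizing the total profit of rectangles packed into a rectangle. Algorithmica 47.

\bibitem[Karakostas and Kolliopoulos(2023)]{KK23} Karakostas, G., Kolliopoulos, S.G., 2023. Approximation algorithms for maximum weighted throughput on unrelated machines. In: APPROX/RANDOM.

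\bibitem[Kwon and Chwa(1999)]{KC99} Kwon, O.-H., Chwa, K.-Y., 1999. Scheduling parallel tasks with individual deadlines. Theoretical Computer Science 215.

\bibitem[Mouni\'e et~al.(2007)]{MRT07} Mouni\'e, G., Rapine, C., Trystram, D., 2007. A $\frac32$-approximation algorithm for scheduling independent monotonic malleable tasks. SIAM Journal on Computing 37.

\bibitem[Turek et~al.(1992)]{TWY92} Turek, J., Wolf, J.L., Yu, P.S., 1992. Approximate algorithms for scheduling parallelizable tasks. In: SPAA.

\bibitem[Woeginger(1997)]{W97} Woeginger, G.J., 1997. There is no asymptotic PTAS for two-dimensional vector packing. Information Processing Letters 64.

\bibitem[Wu and Loiseau(2015)]{WL15} Wu, X., Loiseau, P., 2015. Algorithms for scheduling deadline-sensitive malleable tasks. In: Allerton Conference.

\bibitem[Wu and Loiseau(2023)]{WL23} Wu, X., Loiseau, P., 2023. Efficient approximation algorithms for scheduling moldable tasks. European Journal of Operational Research 310. arXiv:1609.08588.

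\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem-round}}\label{app-round}

Let the bundle have $\nu$ tasks and the common tick $z$. If $\nu\le1/\epsilon$, nothing needs to change. Otherwise let $q=\lceil\epsilon\nu\rceil\le2\epsilon\nu$. Sort the tasks by non-decreasing left endpoint and cut the list into groups of $q$, the last possibly smaller. Independently, do the same by non-increasing right endpoint. Each order has at most $1/\epsilon$ groups.

Remove the first two groups of both orders. These contain at most $8\epsilon\nu$ tasks, and hence at most a fraction $16\epsilon$ of the weight. Extend every other span to the smallest left endpoint of its group in the first order and to the largest right endpoint of its group in the second. At most $2/\epsilon$ endpoints remain.

Suppose that a tick $x<z$ is newly covered by some task. The group of this task in the first order contains a left endpoint $\le x$ and a left endpoint $>x$. Only one group can do so. Thus fewer than $q$ tasks newly cover $x$. This group is not one of the first two, so the $2q$ removed tasks of those groups all covered $x$. Widths in the bundle differ by at most a factor 2, so the total width at $x$ does not increase. Ticks $x>z$ are symmetric, and no task newly covers $z$. \qed

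\section{Proof of Proposition~\ref{prop-hard2}}\label{app-rigid}

A component $K_4$ contributes exactly one vertex to a maximum independent set, so we may assume that $G$ has no such component. Number the edges $1,\dots,\mu$. An \emph{item} is a vertex or an edge. Give the edge $e$ the number $4^e$, and give each vertex minus the sum of the numbers of its three edges. The numbers are distinct and have absolute value below $Y=4^{\mu+1}$.

\begin{lemma}\label{lem-signed}
If the numbers of four distinct items satisfy $\pm x_1\pm x_2\pm x_3\pm x_4=0$ for some choice of signs, then the items are a vertex and its three edges.
\end{lemma}
\begin{proof}
Write the sum as $\sum_ec_e4^e$. Only $e$ and its endpoints contribute to $c_e$, each with $\pm1$, so $|c_e|\le3$. The first non-zero coefficient would have to be divisible by 4, so all $c_e=0$. Let $S$ be the set of vertices among the items. By parity, the edges among the items are exactly those with one endpoint in $S$. Hence there are $4-|S|$ such edges. For $|S|=0,2,3$ their number is $0$, at least $4$, and at least $3$, respectively. The case $|S|=4$ needs a component $K_4$. So $|S|=1$.
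\end{proof}

\noindent\textbf{The Instances.} We build one instance for each $s\in[1,\nu]$. Let
\[
K=2^s,\qquad m=50YK+K-1,\qquad C=100Y,\qquad r_i=i(4C+1)-1 .
\]
For $i\in[1,s]$, \emph{bin} $i$ is the time interval $[r_i-4C,r_i)$ and \emph{gap} $i$ is $[r_i,r_i+1)$. There are two tasks for each $i\in[1,s]$, and two \emph{item tasks} for each item number $x$:
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Task & Processors & Time & Deadline & Value\\ \hline
pin $i$ & $2^{s-i}$ & $r_i$ & $r_i$ & 8\\
wall $i$ & $m-2^{s-i}+1$ & $1$ & $r_i+1$ & 8\\
$T_x^+$ & $(30Y-x)K$ & $C+x$ & $r_s$ & 2\\
$T_x^-$ & $(20Y+x)K$ & $C-x$ & $r_s$ & 1\\ \hline
\end{tabular}
\end{center}
At most two item tasks can run at once, and two tasks of type $T^+$ cannot overlap. The tasks $T_x^+$ and $T_{x'}^-$ can overlap only if $x'\le x$. In that case they leave at least $K-1$ processors, which is enough for all pins.

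\smallskip
\noindent\textbf{From an Independent Set to a Schedule.} Suppose $s\le\alpha$. Start all pins at time $0$, and run wall $i$ in gap $i$. The pins still running there use $2^{s-i}-1$ processors, so the wall fits.

Give each bin a different vertex of an independent set. Let $x_1>x_2>x_3>0>x_4$ be the numbers of its three edges and of the vertex itself. From the start of the bin, run $T_{x_1}^+,\dots,T_{x_4}^+$ one after another, and beside them run $T_{x_1}^-,\dots,T_{x_4}^-$. Both sequences have length $4C$. The prefix sums of the $x_l$ lie in $[0,Y)$, so $T_{x_l}^+$ overlaps only $T_{x_l}^-$ and, if $l<4$, $T_{x_{l+1}}^-$. The schedule is therefore feasible, and $\OPT\ge28s$.

\smallskip
\noindent\textbf{From a Schedule to an Independent Set.} Take a schedule of throughput $V$. If pin $i$ and wall $i$ are both accepted, the pin occupies $[0,r_i)$. The two cannot overlap, so the wall occupies gap $i$, and no item task meets this gap. Otherwise delete the item tasks that meet gap $i$. Each is longer than the gap and so runs at its beginning or at its end. Hence there are at most four, of total value at most 8. In both cases, the accepted tasks among pin $i$ and wall $i$, together with the tasks deleted for gap $i$, have value at most 16. The remaining item tasks lie inside bins and have value at least $V-16s$.

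Consider one bin. At most two of its tasks run at once, so they can be divided into two lanes of pairwise disjoint tasks. Each task is longer than $C-Y$, so a lane has at most four tasks. For the same reason, the bin has at most four tasks of type $T^+$. Thus its value is at most 12, and at least $V-27s$ bins have value exactly 12.

Such a bin has four tasks of each type and four tasks in each lane. Measured from the start of the bin, the $l$-th task of a lane starts by $(l-1)C+4Y$ and ends no earlier than $lC-4Y$. So the $l$-th tasks of the two lanes overlap. They are not both of type $T^+$, and by counting they are $T_{x_l}^+$ and $T_{x_l'}^-$ with $x_l'\le x_l$. The total time of the eight tasks is $8C+\sum_l(x_l-x_l')$, and it is at most $8C$. Hence $x_l'=x_l$ for all $l$, and each lane has total time exactly $4C$. This gives $\pm x_1\pm x_2\pm x_3\pm x_4=0$.

By Lemma~\ref{lem-signed}, the tasks of type $T^+$ in this bin belong to a vertex and its three edges. Different bins use different tasks, so these vertices are distinct and pairwise non-adjacent. We obtain an independent set of size at least $V-27s$.

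Run the approximation algorithm for every $s$ and keep the largest independent set. For $s=\alpha$ we have $V\ge28(1-\epsilon)\alpha$, so this set has size at least $(1-28\epsilon)\alpha$. \qed

\end{document}
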